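\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\II}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Splitting bifurcating Markov chains on Galton-Watson trees]
{Splitting a bifurcating Markov chain on a Galton-Watson tree into samples which concentrate like independent ones}
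\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a bifurcating Markov chain with Polish state space on a Galton-Watson tree of mean offspring $m>1$, in which death does not depend on the traits. Let $\rho$ be the rate at which a typical lineage forgets its initial state in Hellinger distance. If $m\rho^2<1$, we show that all but an arbitrarily small expected proportion of the cells can be split into a bounded number of samples. Given the tree, each sample satisfies the Efron-Stein, McDiarmid, Marton and Talagrand convex distance inequalities, with constants arbitrarily close to those of independent variables. If $m\rho^2>1$, exponentially many samples are needed, under a condition which holds for finite state spaces and for neutral chains (those with the same kernel on every edge). For neutral chains, the number of samples needed to cover a whole generation has three regimes, whose exponents we find. Under the same condition we also locate the threshold for reconstructing the ancestor when most data are missing, which extends a theorem of Janson and Mossel beyond finite state spaces. Both thresholds are computed for bifurcating autoregressive processes with missing data and bounded noise of finite Fisher information.
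\end{abstract}

\maketitle

\noindent\textit{Key words: Bifurcating Markov chains, Galton-Watson processes, concentration of measure, Talagrand's inequality, Hellinger distance, robust reconstruction, missing data.}

\section{Introduction}\label{intro}

Bifurcating Markov chains (BMC) describe how a trait is passed on in a population of dividing cells. Guyon \cite{Guyon} used them to test for aging in \emph{E.~coli}. Delmas and Marsalle \cite{DM} allowed cells to die, so that the data are indexed by a Galton-Watson (GW) tree.

Non-asymptotic statistics for such data rests on deviation inequalities. For empirical means, these were obtained in \cite{BDG,BHO} on the complete binary tree, and by Bitseki Penda \cite{BP} on GW trees of mean offspring $m>\sqrt2$. The bounds of \cite{BP} change form according to the relative sizes of $m$ and of the ergodic rate. That paper interprets this as a competition between ergodicity and the growth of the tree.

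Many statistics are not means: suprema of empirical processes, errors of density estimators and minima of empirical risks are examples. For independent data they are controlled by the inequalities of Efron-Stein, McDiarmid, Marton and Talagrand \cite{BLM}. We therefore ask the following question. \emph{Into how many samples must the cells be divided for each sample to obey all these inequalities?} We show that a bounded number is enough on one side of an explicit threshold, once a small proportion of the cells has been set aside. On the other side, for a large class of chains, exponentially many samples are needed even to control the variance of sums.

\subsection{The model}\label{model}

Cells are labelled by the positive integers, and the daughters of $n$ are $2n$ and $2n+1$. Generation $r$ is $\G_r=\{2^r,\dots,2^{r+1}-1\}$, and $\T_r=\G_0\cup\dots\cup\G_r$. A living cell $n$ has a trait $X_n$ in a Polish space $S$. Cell $1$ is alive. Given the past, the living cells of a generation reproduce independently. For a cell $n$ of trait $x$ there are four possible fates.
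\begin{itemize}
\item With probability $p_{1,0}$ both daughters live, and their traits have joint law $P^{1,0}(x,\cdot)$.
\item With probability $p_0$ only $2n$ lives, and its trait has law $P^0(x,\cdot)$.
\item With probability $p_1$ only $2n+1$ lives, and its trait has law $P^1(x,\cdot)$.
\item Otherwise neither daughter lives.
\end{itemize}
These probabilities do not depend on $x$. This is the spatially homogeneous BMC on a GW tree of \cite{DM}. We always assume that
\[
m=2p_{1,0}+p_0+p_1>1 .
\]
Extinction is allowed, and so is any dependence between sisters.

Let $\T^*$, $\G_r^*$ and $\T_r^*$ be the corresponding sets of living cells. One may draw the GW tree $\T^*$ first and the traits afterwards. We write $\bP$ and $\bE$ for probability and expectation given $\T^*$. Recall that $m^{-r}|\G_r^*|$ converges almost surely, with a positive limit on the event of survival. We put $\Delta_v=(X_v,X_{2v},X_{2v+1})$, with a cemetery value for dead cells.

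Given $\T^*$, each edge carries one of four Markov kernels: the two marginals of $P^{1,0}$, $P^0$, or $P^1$. If $u$ is an ancestor of $v$, let $K_{u,v}$ be the product of the kernels on the path from $u$ to $v$. Let $\mathsf K_1,\mathsf K_2,\dots$ be independent and equal to the four kernels with probabilities $p_{1,0}/m$, $p_{1,0}/m$, $p_0/m$ and $p_1/m$. By induction on $r$, for every $\Phi\ge0$,
\begin{equation}\label{mto}
\E\sum_{v\in\G_r^*}\Phi(\text{kernels on the path from $1$ to $v$})=m^r\,\E\,\Phi(\mathsf K_1,\dots,\mathsf K_r).
\end{equation}
Thus $\Pi_r=\mathsf K_1\cdots\mathsf K_r$ describes a typical lineage. The embedded chain of \cite{DM,BP} has kernel $Q=\E\,\mathsf K_1$. We call the BMC \emph{neutral} if $\mathsf K_1=Q$ almost surely.

\subsection{Definitions}\label{defs}

The Hellinger distance is given by $H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. For a Markov kernel $K$, write $K(x)=K(x,\cdot)$ and
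\[
h(K)=\sup_{x,x'}H\big(K(x),K(x')\big)\le\sqrt2 .
\]
The function $2h$ is submultiplicative (Lemma \ref{contract}). So the following limits exist and are also infima.

\begin{definition}[Hellinger rates]
We set
\[
\rho=\lim_{k\to\infty}\exp\Big(\frac1k\,\E\log 2h(\Pi_k)\Big),\qquad
\bar\rho=\lim_{k\to\infty}\big(\E\,4h(\Pi_k)^2\big)^{1/(2k)} .
\]
\end{definition}

We have $0\le\rho\le\bar\rho\le1$. By Kingman's theorem, $h(\Pi_k)^{1/k}\to\rho$ almost surely.

Now let $A$ be a finite set and let $P,R$ be laws on $S^A$. Write $D(R|P)$ for the relative entropy. Marton's transport costs \cite{Marton} are
\[
d_1(P,R)^2=\inf\sum_{v\in A}\Pr(Y_v\ne Y_v')^2,\qquad
d_2(P,R)^2=\inf\sum_{v\in A}E\big[\Pr(Y_v\ne Y_v'\mid Y)^2\big],
\]
where the infima run over the couplings of $Y\sim P$ and $Y'\sim R$.

\begin{definition}
Let $\kappa\ge1$. We write $P\in\II(\kappa)$ if, for all bounded measurable $F$ and all laws $R$,
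\begin{align}
\Var_P F&\le\kappa\sum_{v\in A}E_P\Var_P\big(F\mid Y_w,\ w\ne v\big),\label{I1}\\
d_1(P,R)^2&\le\tfrac{\kappa}{2}\,D(R|P),\label{I2}\\
\max\{d_2(P,R),d_2(R,P)\}^2&\le2\kappa\,D(R|P).\label{I3}
\end{align}
\end{definition}

Product measures belong to $\II(1)$; these are the inequalities of Efron-Stein and of Marton \cite[Chapters 3 and 8]{BLM}, \cite{Samson}. In particular, every law belongs to $\II(1)$ when $|A|=1$.

The usual consequences follow by taking for $R$ the law $P$ conditioned on an event. If changing $y_v$ changes $F(y)$ by at most $c_v$, then \eqref{I2} gives McDiarmid's inequality
\begin{equation}\label{mcd}
P(F-E_PF\ge t)\le\exp\Big(-\frac{2t^2}{\kappa\sum_vc_v^2}\Big).
\end{equation}
Let $d_T(y,B)=\sup_{\|a\|_2\le1}\inf_{y'\in B}\sum_va_v\mathbf 1_{\{y_v\neq y_v'\}}$. Then \eqref{I3} and the triangle inequality for $d_2$ give the convex distance inequality of Talagrand \cite{T95}:
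\begin{equation}\label{cvx}
P(B)\,P\big(d_T(\cdot,B)\ge t\big)\le e^{-t^2/(4\kappa)} .
\end{equation}

For $A\subset\G_r^*$ and $u\in\T_r^*$, let $A_u$ be the set of descendants of $u$ in $A$, where $u$ counts as its own descendant. Let $\Lambda_u(x)$ be the law of $(X_v)_{v\in A_u}$ given the tree, when the chain is started from $X_u=x$.

\begin{definition}[$\kappa$-independent samples]
A set $A\subset\G_r^*$ is \emph{$\kappa$-independent} if $\nu\Lambda_u\in\II(\kappa)$ for every law $\nu$ on $S$ and every $u$ with $A_u\ne\emptyset$.
\end{definition}

The case $u=1$ says that $(X_v)_{v\in A}$ satisfies \eqref{I1}--\eqref{cvx} under $\bP$, whatever the law of $X_1$.

Inequalities for nonlinear functions of Markov chains go back to Marton \cite{Marton} and Samson \cite{Samson}. On trees they were obtained by Kontorovich \cite{Kont}, by Bitseki Penda, Escobar-Bach and Guillin \cite{BEG}, and by Shriver \cite{Shriver}. These three works treat all the vertices at once, but they assume a contraction bound for one step, in total variation or in a Wasserstein distance. Martinelli, Sinclair and Weitz \cite{MSW} obtain Poincar\'e and logarithmic Sobolev inequalities for finite spin systems in which a whole generation forgets the root. Ergodicity along a lineage gives neither kind of hypothesis. Indeed, a generation can remember the root even when the second eigenvalue vanishes \cite{Mossel,MP}.

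Splitting a family into exactly independent subfamilies is a classical device for sums; see Janson \cite{Janson}. In a BMC, however, any two cells are in general dependent. Moreover, a sample of size of order $m^r$ contains many close cousins, so its law need not be near a product in total variation.

Our proof has two parts. First, we show that a sufficiently sparse sample carries little information about its distant ancestors. The idea of running a recursion in the regime of small information is due to Janson and Mossel \cite{JM}. Our recursion has constants which do not depend on the state space, thanks to a contraction inequality of the type proved by Ordentlich and Polyanskiy \cite{OP}. Second, we show that $\II(\kappa)$ is almost preserved when one mixes laws that are close in Hellinger distance. A related stability result, for Poincar\'e and logarithmic Sobolev inequalities under a $\chi^2$ bound, is due to Chen, Chewi and Niles-Weed \cite{CCN}.

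Section \ref{main} contains the statements. Section \ref{appli} treats the autoregressive model with missing data, and Section \ref{proofs} contains the proofs.

\section{Main results}\label{main}

The following hypothesis is used only for lower bounds.
\begin{enumerate}
\item[\bf(H):] There are $c>0$ and $N<\infty$ such that, for each $r$, some deterministic set of at most $N$ pairs $(x,x')$ satisfies
$\max_{(x,x')}H(\Pi_r(x),\Pi_r(x'))\ge c\,h(\Pi_r)$ almost surely.
\end{enumerate}
It holds if $S$ is finite, with $c=1$. It holds for every neutral chain, with $N=1$ and $c=1/2$. It also holds for the model of Section \ref{appli}.

\begin{remark}\label{rates}
For a neutral chain, $\rho=\bar\rho$. Let $\alpha=\lim_k\sup_{x,x'}\|Q^k(x)-Q^k(x')\|_{TV}^{1/k}$ be the rate of uniform ergodicity. The usual comparison of the two distances gives $\alpha\le\rho\le\sqrt\alpha$.

Suppose that $Q^{k_0}(x)\le M\mu$ for all $x$, with $\mu$ invariant. Then the $\mu$-density of $Q^{k+k_0}(x)-\mu$ is bounded by $2M\|Q^k(x)-\mu\|_{TV}$, so $\rho=\alpha$. In particular, for a finite irreducible aperiodic $Q$, $\rho$ is the modulus of the second eigenvalue. At the other extreme, $\rho=\sqrt\alpha$ for $Q(x)=\alpha\delta_x+(1-\alpha)\mu$ with $\mu$ nonatomic.

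Without neutrality, $Q$ does not determine $\rho$. If $S=\{-1,1\}$, no cell dies, $X_{2n}=X_n$ and $X_{2n+1}=-X_n$, then $Q$ mixes in one step but $\rho=1$.
\end{remark}

Below, $\HH_r$ stands for either $\G_r$ or $\T_r$. Here is the main theorem.

\begin{thm}\label{split}
Let $\rho<\beta<1$, $\vep>0$ and $\delta\in(0,1)$. There is a constant $C$ such that for every $r$ there is a partition $\HH_r^*=A_0\cup A_1\cup\dots\cup A_L$, which is a function of $\T_r^*$, with the following properties:
\begin{itemize}
\item $\E|A_0|\le\delta\,\E|\HH_r^*|$;
\item each of $A_1,\dots,A_L$ lies in one generation and is $(1+\vep)$-independent;
\item $L\le C\sum_{j=0}^r(m\beta^2)^j$.
\end{itemize}
In particular, if $m\rho^2<1$, then $L$ can be chosen independent of $r$ and of the tree.
\end{thm}

The construction is explicit. After $A_0$ has been removed, each sample consists of equally spaced cells in the ordered list of a generation. The threshold and the exponent are both sharp.

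\begin{thm}\label{converse}
Assume {\bf(H)}. Let $0<\beta<\rho$, $\kappa\ge1$ and $\delta\in(0,1)$. There is $c'>0$ such that the following holds for all large $r$. Suppose that $\HH_r^*=A_0\cup\dots\cup A_L$, that $\E|A_0|\le\delta\,\E|\HH_r^*|$, and that each of $A_1,\dots,A_L$ is a $\kappa$-independent subset of a generation. Then
\[
\E L\ge c'(m\beta^2)^r .
\]
\end{thm}

\begin{remark}
The proof of Theorem \ref{converse} uses only the bound $\Var\sum_vf_v(X_v)\le\kappa\sum_v\Var f_v(X_v)$, for all laws of $X_1$. Under {\bf(H)}, then, controlling the variance of sums and obtaining all of \eqref{I1}--\eqref{cvx} require the same number of samples on the exponential scale, namely $\max\{1,m\rho^2\}^{r}e^{o(r)}$. We do not decide whether $L$ can be bounded when $m\rho^2=1$.
\end{remark}

For neutral chains we can also count the samples needed when no cell is set aside.

\begin{thm}\label{three}
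Let the chain be neutral and let $\kappa>1$. Let $L_r$ be the least number of $\kappa$-independent sets which partition $\G_r^*$. Almost surely on the event of survival:
\begin{itemize}
\item if $2\rho^2<1$, then $L_r$ is bounded by a deterministic constant;
\item if $m\rho^2<1\le2\rho^2$, then $L_r=r^{\log_2(2\rho^2)+o(1)}$;
\item if $m\rho^2\ge1$, then $L_r=(m\rho^2)^re^{o(r)}$.
\end{itemize}
\end{thm}

The middle regime exists only when cells die. It is caused by rare families, of size of order $r$, in which no death has occurred. It shows that $A_0$ cannot be omitted from Theorem \ref{split}.

The samples also satisfy a version of Talagrand's inequality for empirical processes.

\begin{cor}\label{tal}
Fix the tree and a $2$-independent set $A$. Let $\FF$ be a countable set of families $f=(f_v)_{v\in A}$ of measurable functions with values in $[-1,1]$. Suppose that $\bE[f_v(\Delta_v)^2\mid X_v=x]\le\sigma^2$ for all $f$, $v$ and $x$. Put
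\[
Z=\sup_{f\in\FF}\sum_{v\in A}f_v(\Delta_v),\qquad
w=|A|\sigma^2+\bE\sup_{f\in\FF}\sum_{v\in A}f_v(\Delta_v)^2 .
\]
Then, for a universal constant $C$, every law of $X_1$ and every $t>0$,
\[
\bP\big(|Z-\bE Z|>C(\sqrt{wt}+t)\big)\le Ce^{-t}.
\]
\end{cor}

\begin{remark}
Our inequalities hold sample by sample. We do not claim them for arbitrary functions of a whole generation. They do give upper bounds for subadditive statistics. For instance, let the chain be neutral with $m\rho^2<1$, and let $Z_i,w_i$ refer to the samples of Theorem \ref{three} with $\kappa=2$. With $\bP$-probability at least $1-CL_re^{-t}$, the supremum over the whole of $\G_r^*$ is at most
\[
\sum_i\bE Z_i+C\Big(L_rt\sum_iw_i\Big)^{1/2}+CL_rt .
\]
Here $L_r=o(\log|\G_r^*|)$ almost surely on survival.
\end{remark}

Our last result concerns data which are missing at random. Record each cell of $\G_r^*$ independently with probability $p$, and let $B_r$ be the recorded set. Let $\Lambda^{(r)}(x)$ be the law of $(X_v)_{v\in B_r}$ given the tree, the set $B_r$ and $X_1=x$. The quantity
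\[
e_r(p)=\E\,h(\Lambda^{(r)})^2
\]
measures what the recorded traits reveal about the ancestor.

\begin{thm}\label{memory}
\begin{enumerate}
\item If $m\bar\rho^2<\theta<1$, there are $p_*>0$ and $C$ such that $e_r(p)\le Cp\,\theta^r$ for all $r$ and all $p\le p_*$.
\item If {\bf(H)} holds and $m\bar\rho^2>1$, then $\inf_{0<p\le1}\limsup_{r\to\infty}e_r(p)>0$.
\end{enumerate}
\end{thm}

\begin{remark}
Janson and Mossel \cite[Theorem 1.2(iii)]{JM} proved non-reconstruction under erasures below the Kesten-Stigum bound, for finite matrices with positive entries and conditionally independent children. They asked whether positivity can be removed \cite[Remark 2.10]{JM}. Part (1) removes it, and its proof applies to their $B$-ary tree on replacing the bound $q\le2^k$ by $q\le B^k$. For growing alphabets see Lee \cite{Lee}. By Remark \ref{rates}, on infinite spaces the threshold is no longer determined by the second eigenvalue. The Hellinger rate takes its place.
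\end{remark}

\section{Application: bifurcating autoregressive processes with missing data}\label{appli}

Consider the model of \cite{DM,BP}. For $i\in\{0,1\}$, a living cell $2n+i$ has trait
\[
X_{2n+i}=\begin{cases}
\alpha_iX_n+\beta_i+\vep_{2n+i}&\text{if her sister lives,}\\
\alpha_i'X_n+\beta_i'+\vep_{2n+i}'&\text{otherwise.}
\end{cases}
\]
The four slopes lie in $(-1,1)$. The noise vectors of different mothers are independent and identically distributed, and the joint law of the noises of two sisters is arbitrary.

As in \cite{BP}, the noises and $X_1$ are bounded, so we may take $S=[-R,R]$ with $R$ large. We also assume that each of the four noises has a density $g$ with $\sqrt g\in H^1(\R)$, that is, with finite Fisher information.

\begin{prop}\label{bar}
Under these assumptions {\bf(H)} holds, and
\begin{align*}
\rho^m&=|\alpha_0\alpha_1|^{p_{1,0}}\,|\alpha_0'|^{p_0}\,|\alpha_1'|^{p_1},\\
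m\bar\rho^2&=p_{1,0}(\alpha_0^2+\alpha_1^2)+p_0\alpha_0'^2+p_1\alpha_1'^2,
\end{align*}
with the convention $0^0=1$.
\end{prop}

Splitting is thus governed by the geometric mean of the slopes, and memory of the ancestor by their quadratic mean. The two thresholds can differ. Without death they are $2|\alpha_0\alpha_1|=1$ and $\alpha_0^2+\alpha_1^2=1$.

Take for example $\alpha_0=0.4$ and $\alpha_1=0.95$. A random subsample of any positive density does not forget the ancestor. Yet, after a small proportion of the cells has been removed, the rest splits into boundedly many $(1+\vep)$-independent samples. On each of them, \eqref{mcd} and Corollary \ref{tal} apply to the empirical risk of any bounded continuous loss, such as the least squares or least absolute deviations criterion over a compact parameter set.

\section{Proofs of the main results}\label{proofs}

We use without comment that $H^2$ is jointly convex, is subadditive over products, and is at most the relative entropy.

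\subsection{Two lemmas on the Hellinger distance}

For laws $P,P'$ with densities $g,g'$, put $\chi(P,P')=\int(g-g')^2/(g+g')$. Then $H^2\le\chi\le2H^2$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{cs}
(P\phi-P'\phi)^2\le\chi(P,P')\,(P\phi^2+P'\phi^2),
\end{equation}
with equality for $\phi=(g-g')/(g+g')$. Suppose that $\xi$ is a uniform sign and that $Y$ has law $P$ or $P'$ according to $\xi$. Then $E[\xi\mid Y]$ is this same function of $Y$, and so
\begin{equation}\label{sign}
E\big[E[\xi\mid Y]^2\big]=\tfrac12\chi(P,P').
\end{equation}

The first lemma is a form, with worse constants, of a bound in \cite{OP}.

\begin{lem}\label{contract}
For every Markov kernel $K$, all laws $\nu,\nu'$ and every bounded $\phi$,
\[
\Var_\nu(K\phi)\le2h(K)^2\Var_{\nu K}\phi,\qquad
H(\nu K,\nu'K)\le2h(K)H(\nu,\nu').
\]
In particular $h(K'K)\le2h(K')h(K)$.
\end{lem}

\begin{proof}
By \eqref{cs},
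\[
\Var_\nu(K\phi)=\tfrac12\iint\big(K\phi(x)-K\phi(x')\big)^2\nu(dx)\nu(dx')\le2h(K)^2\,\nu K\phi^2 .
\]
Centering $\phi$ gives the first claim. Next, let $\lambda=(\nu+\nu')/2$ and apply \eqref{cs} to $K\phi-\lambda K\phi$:
\[
(\nu K\phi-\nu'K\phi)^2\le2\chi(\nu,\nu')\Var_\lambda(K\phi)\le2h(K)^2\chi(\nu,\nu')\,(\nu K\phi^2+\nu'K\phi^2).
\]
The equality case of \eqref{cs} yields $\chi(\nu K,\nu'K)\le2h(K)^2\chi(\nu,\nu')$. This implies the second claim.
\end{proof}

The second lemma says that weak observations of dependent variables are independent up to a second order error.

\begin{lem}\label{decouple}
Let $\Gamma$ be a kernel from $S$ to $S^q$ with marginals $K_1,\dots,K_q$. Let $\Lambda_1,\dots,\Lambda_q$ be kernels from $S$ to Polish spaces, and put $h_i=h(\Lambda_i)$. Then $\Lambda=\Gamma(\Lambda_1\otimes\dots\otimes\Lambda_q)$ satisfies
\begin{equation}\label{rec}
h(\Lambda)\le2\Big(\sum_ih(K_i)^2h_i^2\Big)^{1/2}+4\Big(q\sum_{l<i}h_l^2h_i^2\Big)^{1/2}.
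\end{equation}
\end{lem}

\begin{proof}
Fix $x$. Draw $U\sim\Gamma(x)$, and then draw $Y_i\sim\Lambda_i(U_i)$ independently. Write $\LL$ for a law, and $U_{<i}$, $Y_{<i}$ for the first $i-1$ coordinates. We have
\[
E\,H^2\big(\LL(U_{<i}\mid Y_i),\LL(U_{<i})\big)=E\,H^2\big(\LL(Y_i\mid U_{<i}),\LL(Y_i)\big)\le h_i^2 .
\]
The equality holds because both sides are the squared distance from $\LL(U_{<i},Y_i)$ to the product of its marginals. The inequality holds because both laws of $Y_i$ are mixtures of the measures $\Lambda_i(y)$.

Given $U_{<i}$, the vector $Y_{<i}$ is independent of $Y_i$. It is produced by the kernel $\bigotimes_{l<i}\Lambda_l$, for which $h^2\le\sum_{l<i}h_l^2$. Lemma \ref{contract} therefore gives
\[
H^2\big(\LL(Y_{<i},Y_i),\LL(Y_{<i})\otimes\LL(Y_i)\big)=E\,H^2\big(\LL(Y_{<i}\mid Y_i),\LL(Y_{<i})\big)\le4h_i^2\sum_{l<i}h_l^2 .
\]
Detach the coordinates one at a time. By the triangle and Cauchy-Schwarz inequalities,
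\[
H\Big(\Lambda(x),\bigotimes_iK_i(x)\Lambda_i\Big)\le2\Big(q\sum_{l<i}h_l^2h_i^2\Big)^{1/2}.
\]
The same holds at $x'$. Finally, by Lemma \ref{contract}, the squared distance between the two product measures is at most $4\sum_ih(K_i)^2h_i^2$.
\end{proof}

\subsection{Products and mixtures}

Both $d_1$ and $d_2$ satisfy the triangle inequality. For $d_2$, glue two couplings into a Markov chain $Y,Y',Y''$ and note that
\[
\Pr(Y_v\ne Y_v''\mid Y)\le\Pr(Y_v\ne Y_v'\mid Y)+E\big[\Pr(Y_v'\ne Y_v''\mid Y')\mid Y\big].
\]
Then apply the Minkowski and Jensen inequalities. Jensen's inequality also shows that conditioning on an additional variable can only increase the average cost of a coupling. In particular $d_1^2$ and $d_2^2$ are jointly convex. The costs are lower semicontinuous on Polish spaces, so optimal couplings exist \cite{BBP} and can be selected measurably.

\begin{lem}\label{product}
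If $P^1,P^2\in\II(\kappa)$, then $P=P^1\otimes P^2\in\II(\kappa)$.
\end{lem}

\begin{proof}
This is the standard tensorization argument. For \eqref{I1}, use $\Var_PF\le E\Var_{P^1}F+E\Var_{P^2}F$.

For each of the transport inequalities, write $R=R^1(dy^1)R^2(dy^2\mid y^1)$. Couple $Y^1\sim P^1$ optimally with $Y'^1\sim R^1$. Given this pair, couple $Y^2\sim P^2$ optimally with $Y'^2\sim R^2(\cdot\mid Y'^1)$, by a rule which depends only on $Y'^1$.

Then $Y^2$ is independent of $(Y^1,Y'^1)$, and $Y'^2$ is independent of $Y^1$ given $Y'^1$. So the cost of the first block is unchanged. By Jensen's inequality, the cost of the second block is at most the average of its costs given $Y'^1$. The chain rule for relative entropy concludes the proof.
\end{proof}

\begin{lem}\label{mixture}
Let $P=\int P_z\,\pi(dz)$. Suppose that $P_z\in\II(\kappa)$ and $H(P_z,P_{z'})\le s\le1/2$ for all $z,z'$. Then $P\in\II(\kappa(1+16s^2))$.
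\end{lem}

\begin{proof}
\textbf{Step 1: the variance.} By Lemma \ref{contract}, $\Var_\pi(P_zF)\le2s^2\Var_PF$. Therefore
\[
(1-2s^2)\Var_PF\le\int\Var_{P_z}F\,\pi(dz)\le\kappa\sum_vE\Var\big(F\mid z,(Y_w)_{w\ne v}\big).
\]
Removing $z$ from the conditioning increases the right side. Since $(1-2s^2)^{-1}\le1+4s^2$, this proves \eqref{I1}.

\textbf{Step 2: two components.} From now on let $(d,b)$ be $(d_1,\kappa/2)$ or $(d_2,2\kappa)$. Fix $z,z'$ and put
\[
a=\int\sqrt{dP_z\,dP_{z'}}\ge1-s^2/2,\qquad G=a^{-1}\sqrt{dP_z\,dP_{z'}} .
\]
Then $D(G|P_z)+D(G|P_{z'})=-2\log a\le2s^2$. The triangle inequality through $G$ gives
\begin{equation}\label{two}
d(P_z,P_{z'})^2\le4bs^2 .
\end{equation}

\textbf{Step 3: two mixing laws.} Let $\pi_1,\pi_2$ have densities $g_1,g_2$, and put $t=(1-g_2/g_1)_+$. Draw $z\sim\pi_1$ and $Y\sim P_z$. With probability $1-t(z)$ set $Y'=Y$. Otherwise draw $z'$ from the normalized measure $(\pi_2-\pi_1)_+$, and draw $Y'$ given $Y$ from an optimal coupling of $P_z$ and $P_{z'}$.

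Then $Y'$ has law $\int P_z\,d\pi_2$. By \eqref{two} and Jensen's inequality, the cost given $z$ is at most $4bs^2t(z)^2$. Moreover,
\[
\int t^2\,d\pi_1=\int(g_1-g_2)_+^2/g_1\le4H(\pi_1,\pi_2)^2 .
\]
Hence
\begin{equation}\label{mixlaw}
d\Big(\int P_z\,d\pi_1,\int P_z\,d\pi_2\Big)^2\le16\,bs^2H(\pi_1,\pi_2)^2 .
\end{equation}

\textbf{Step 4: conclusion.} Let $R=fP$ have finite entropy. Put $\pi'(dz)=P_z(f)\pi(dz)$ and $R_z=fP_z/P_z(f)$. Then $R=\int R_z\,d\pi'$ and
\[
D(R|P)=D_1+D_2,\qquad D_1=D(\pi'|\pi),\qquad D_2=\int D(R_z|P_z)\,d\pi' .
\]
Let $P'=\int P_z\,d\pi'$. By \eqref{mixlaw}, both $d(P,P')$ and $d(P',P)$ are at most $4s\sqrt{bD_1}$. By joint convexity, both $d(P',R)$ and $d(R,P')$ are at most $\sqrt{bD_2}$. So $d(P,R)$ and $d(R,P)$ are at most
\[
4s\sqrt{bD_1}+\sqrt{bD_2}\le\sqrt{b(1+16s^2)D(R|P)} .\qedhere
\]
\end{proof}

\subsection{Sparse samples}

In this subsection the tree and $r$ are fixed. A cell of $\G^*_{r-j}$ is said to have \emph{height} $j$. Fix an integer $k\ge1$ and numbers $\tau>0$, $M\ge1$ and $0<\gamma<\beta<1$.

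For $v\in\G_r^*$, let $v^j$ be its ancestor of height $j$. For $nk\le r$ put
\[
\omega_n(v)=\prod_{i=1}^n4\max\big\{h(K_{v^{ik},v^{(i-1)k}}),\tau\big\}.
\]
Call $v$ \emph{regular} if $\omega_n(v)\le M\gamma^{nk}$ whenever $nk\le r$. Call $A\subset\G_r^*$ \emph{$\eta$-sparse} if
\[
|A_u|\le\max\{1,\eta\beta^{-2j}\}\quad\text{for every $j$ and every $u$ of height $j$.}
\]

\begin{prop}\label{sparse}
For every $\vep>0$ there is $\eta>0$, depending only on $\vep,k,\tau,M,\gamma,\beta$, such that every $\eta$-sparse set $A$ of regular cells is $(1+\vep)$-independent.
\end{prop}

\begin{proof}
We consider only cells $u$ with $A_u\ne\emptyset$, and write $h_u=h(\Lambda_u)$. Assume that $M^2\eta\le2^{-k}\tau^4$.

\textbf{Step 1.} For $u$ of height $nk$, put $\Omega_u=\sum_{v\in A_u}\omega_n(v)^2$. We show by induction on $n$ that
\begin{equation}\label{info}
h_u^2\le2\Omega_u .
\end{equation}
For $n=0$ this is the bound $h_u^2\le2$.

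Let $u$ have height $(n+1)k$. Let $w_1,\dots,w_q$ be its descendants of height $nk$ which have descendants in $A$, so that $q\le2^k$. With $b_i=4\max\{h(K_{u,w_i}),\tau\}$ we have $\Omega_u=\sum_ib_i^2\Omega_{w_i}$. By the Markov property, Lemma \ref{decouple} applies to $\Lambda_u$. The first term in \eqref{rec} is at most
\[
2\Big(\sum_i\frac{b_i^2}{16}\,2\Omega_{w_i}\Big)^{1/2}=\tfrac12\sqrt{2\Omega_u}.
\]
The second term vanishes if $q=1$. If $q\ge2$, then $|A_u|\ge2$. Regularity and sparsity then give $\Omega_u\le M^2\eta\le2^{-k}\tau^4$, and the second term is at most
\[
4\sqrt q\sum_ih_{w_i}^2\le\frac{2^{k/2}}{2\tau^2}\,\Omega_u\le\tfrac12\sqrt{2\Omega_u}.
\]
This proves \eqref{info}.

\textbf{Step 2.} Put
\[
s_n^2=2M^2\eta\,\beta^{-2k}(\gamma/\beta)^{2nk},\qquad\kappa_n=\prod_{i<n}(1+16s_i^2).
\]
Since $\gamma<\beta$, we may decrease $\eta$ so that $s_0\le1/2$ and $\sup_n\kappa_n\le1+\vep$. We show by induction on $n$ that $\nu\Lambda_u\in\II(\kappa_n)$ for every $\nu$ and every $u$ of height at most $nk$. This is clear when $|A_u|=1$, and in particular for $n=0$.

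Let $u$ have height $j\in(nk,(n+1)k]$, with $|A_u|\ge2$. Define $w_1,\dots,w_q$ as in Step 1. Conditioning on their traits shows that $\nu\Lambda_u$ is a mixture of the products
\[
P_z=\Lambda_{w_1}(z_1)\otimes\dots\otimes\Lambda_{w_q}(z_q),\qquad z\in S^q .
\]
By the induction hypothesis and Lemma \ref{product}, $P_z\in\II(\kappa_n)$. By \eqref{info}, regularity and sparsity,
\[
H(P_z,P_{z'})^2\le\sum_ih_{w_i}^2\le2M^2\gamma^{2nk}|A_u|\le s_n^2 .
\]
Lemma \ref{mixture} gives $\nu\Lambda_u\in\II(\kappa_{n+1})$.
\end{proof}

\begin{lem}\label{deal}
Let $B\subset\G_r^*$ satisfy $|B_u|\le t\beta^{-2j}$ for every $j$ and every $u$ of height $j$. Then $B$ can be partitioned into $L=\lceil2t/\eta\rceil$ sets, possibly empty, which are $\eta$-sparse.
\end{lem}

\begin{proof}
List $B$ in increasing order and group its elements by their rank modulo $L$. The elements of $B_u$ are consecutive in this list. So each group contains at most $\lceil|B_u|/L\rceil\le\max\{1,2|B_u|/L\}$ of them.
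\end{proof}

\subsection{Proof of Theorem \ref{split}}

We begin with $\HH_r=\G_r$.

\textbf{Step 1: irregular cells.} Choose $\gamma\in(\rho,\beta)$. By the definition of $\rho$ and monotone convergence, we can choose first $k$ and then $\tau>0$ such that
\begin{equation}\label{choice}
\E\log\big(4\max\{h(\Pi_k),\tau\}\big)<k\log\gamma .
\end{equation}
Let $b_1,b_2,\dots$ be independent copies of $4\max\{h(\Pi_k),\tau\}$. By the strong law of large numbers, $\sup_n\gamma^{-nk}b_1\cdots b_n$ is almost surely finite. Choose $M\ge1$ which this supremum exceeds with probability at most $\delta/2$. By \eqref{mto}, the expected number of irregular cells is at most $\delta m^r/2$, for every $r$. Let $\eta$ be given by Proposition \ref{sparse}.

\textbf{Step 2: crowded cells.} Let $N_u$ be the number of descendants of $u$ in $\G_r^*$. Call a cell of $\G_r^*$ \emph{crowded} if, for some $j$, its ancestor $u$ of height $j$ has $\beta^{2j}N_u>t$. The number of crowded cells is at most
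\[
\frac1t\sum_{j=0}^r\ \sum_{u\in\G_{r-j}^*}\beta^{2j}N_u^2 .
\]
Since $m>1$, we have $\E|\G_j^*|^2\le C_1m^{2j}$ for some constant $C_1$. The expectation of the last display is therefore at most $C_1t^{-1}m^r\sum_{j\le r}(m\beta^2)^j$. We take $t=2C_1\delta^{-1}\sum_{j\le r}(m\beta^2)^j$, which makes this bound equal to $\delta m^r/2$.

\textbf{Step 3.} Let $A_0$ consist of the irregular and the crowded cells. Lemma \ref{deal} applies to $\G_r^*\setminus A_0$. By Proposition \ref{sparse}, the resulting $\lceil2t/\eta\rceil$ sets are $(1+\vep)$-independent. This proves the theorem for $\G_r$.

For $\HH_r=\T_r$, choose an integer $s$ with $m^{-s}\le\delta/2$. Put the generations up to $r-s$, if there are any, into $A_0$. Their expected size is at most $m^{-s}\E|\T_r^*|$. Then split each of the at most $s$ remaining generations as above, with $\delta/2$ in place of $\delta$. \qed

\subsection{Proof of Theorem \ref{converse}}

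\textbf{Step 1.} Let $A$ be $\kappa$-independent. We claim that for all $u$, $x$ and $x'$,
\begin{equation}\label{budget}
\sum_{v\in A_u}H\big(K_{u,v}(x),K_{u,v}(x')\big)^2\le2\kappa .
\end{equation}
Start the chain at $u$ from $x$ or $x'$, according to a uniform sign $\xi$. Put
\begin{equation}\label{fv}
f_v(X_v)=\bE[\xi\mid X_v],\qquad J_v=\bE f_v(X_v)^2=\bE[\xi f_v(X_v)].
\end{equation}
The variables $f_v(X_v)$ are centered. By the Cauchy-Schwarz inequality and \eqref{I1},
\[
\Big(\sum_{v\in A_u}J_v\Big)^2\le\Var\sum_{v\in A_u}f_v(X_v)\le\kappa\sum_{v\in A_u}J_v .
\]
So $\sum_vJ_v\le\kappa$, and \eqref{budget} follows from \eqref{sign}.

\textbf{Step 2.} Call $v\in\G_q^*$ \emph{slow} if $h(K_{1,v})\ge\beta^q$. Sum \eqref{budget}, with $u=1$, over the pairs given by {\bf(H)}. This shows that a $\kappa$-independent subset of $\G_q^*$, with $q\le r$, contains at most $2\kappa Nc^{-2}\beta^{-2r}$ slow cells.

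On the other hand, $h(\Pi_q)^{1/q}\to\rho>\beta$ almost surely. By \eqref{mto}, the expected number of cells of $\HH_r^*$ which are not slow is $o(\E|\HH_r^*|)$. Therefore
\[
(1-\delta-o(1))\,\E|\HH_r^*|\le2\kappa Nc^{-2}\beta^{-2r}\,\E L .
\]
Since $\E|\HH_r^*|\ge m^r$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{three}}

\textbf{Step 1: upper bounds.} If $\rho=1$, use singletons. Otherwise take $\rho<\gamma<\beta<1$, and choose $k,\tau$ as in \eqref{choice}. By neutrality, every cell is regular with $M=1$. Proposition \ref{sparse} and Lemma \ref{deal} give
\[
L_r\le\lceil2t_r/\eta\rceil,\qquad t_r=\max_{0\le j\le r}\ \max_{u\in\G_{r-j}^*}\beta^{2j}N_u .
\]
If $2\rho^2<1$, choose $\beta$ with $2\beta^2\le1$. Then $t_r\le1$, which proves the first case. In the other two cases $2\beta^2>1$.

Put $\varphi_n(\lambda)=\log\E\exp(\lambda m^{-n}|\G_n^*|)$ and $\lambda_0=m(m-1)/2$. Hoeffding's lemma for the number of daughters of the root gives, for $\lambda\ge0$,
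\[
\varphi_{n+1}(\lambda)\le m\varphi_n(\lambda/m)+\tfrac12\varphi_n(\lambda/m)^2 .
\]
By induction, $\varphi_n(\lambda)\le\lambda+\lambda^2/\lambda_0$ on $[0,\lambda_0]$. In particular $\varphi_n(\lambda_0)\le2\lambda_0$.

Let $s=\lceil\log_2r\rceil$ and $C_2=2+1/\lambda_0$. For $u$ of height $j>s$, the variable $N_u$ is stochastically dominated by a sum of $2^s$ independent copies of $|\G_{j-s}^*|$. Hence
\[
\PP\big(N_u>C_22^sm^{j-s}\big)\le e^{-2^s}\le e^{-r}.
\]
There are fewer than $2^{r+1}$ possible cells $u$. By the Borel-Cantelli lemma, almost surely none of these events occurs once $r$ is large. For $j\le s$ we use $N_u\le2^j$. Altogether, for large $r$,
\[
t_r\le C_2(2\beta^2)^s\max\{1,m\beta^2\}^r .
\]
Letting $\beta\downarrow\rho$ along a sequence gives both remaining upper bounds.

\textbf{Step 2: lower bounds.} By submultiplicativity, $2h(Q^j)\ge\rho^j$. So \eqref{budget} gives $|A_u|\le8\kappa\rho^{-2j}$ for every $\kappa$-independent $A$ and every $u$ of height $j$. Consequently
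\begin{equation}\label{low}
L_r\ge\rho^{2j}N_u/(8\kappa).
\end{equation}
Taking $u=1$ settles the third case.

In the second case $1<m<2$, so $0<p_{1,0}<1$. Now let $s$ be the largest integer with $p_{1,0}^{2^s}\ge m^{-r/2}$. Then $2^s$ is of order $r$. Given $\T_{r-s}^*$, each cell $u\in\G_{r-s}^*$ independently has $N_u=2^s$ with probability at least $m^{-r/2}$. The probability that $|\G_{r-s}^*|\ge m^{3r/4}$ and that no such cell exists is at most $\exp(-m^{r/4})$.

So, almost surely on survival, such a cell exists for all large $r$. Then \eqref{low} gives $L_r\ge(2\rho^2)^s/(8\kappa)$, as required. \qed

\subsection{Proof of Corollary \ref{tal}}

We use the following consequence of \cite[Theorem 1.4]{T96}. Let $Y_v$ be independent, let $|f_v|\le1$, and put $Z=\sup_f\sum_vf_v(Y_v)$ and $V=E\sup_f\sum_vf_v(Y_v)^2$. Then, with a universal constant $C$,
\begin{equation}\label{talind}
\Pr\big(|Z-EZ|>C(\sqrt{Vt}+t)\big)\le Ce^{-t}.
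\end{equation}

By approximation we may assume that $\FF$ is finite. Let $P\in\II(2)$ be the law of $U=(X_v)_{v\in A}$. Given $U$, the triangles $\Delta_v$ are independent. Put
\[
G(y)=\bE[Z\mid U=y],\qquad V(y)=\bE\Big[\sup_f\sum_vf_v(\Delta_v)^2\Bigm|U=y\Big].
\]

\textbf{Step 1.} Both $F=G$ and $F=V$ satisfy a bound of the form
\begin{equation}\label{oneside}
F(y)-F(y')\le\sum_va_v(y)\mathbf 1_{\{y_v\ne y_v'\}} .
\end{equation}
To see this, generate triangles $\Delta$ from $y$ and $\Delta'$ from $y'$, equal where $y_v=y'_v$ and independent elsewhere. Let $f^*$ attain the relevant supremum for $\Delta$.

For $G$, independence gives $\bE|f_v^*(\Delta_v')|\le\sigma$ when $y_v\ne y_v'$. So we may take $a_v(y)=\bE|f_v^*(\Delta_v)|+\sigma$, and then $\|a\|_2^2\le2V+2|A|\sigma^2$. For $V$ we may take $a_v(y)=\bE f_v^*(\Delta_v)^2\le1$, and then $\|a\|_2^2\le V$.

\textbf{Step 2.} Let $D=D(R|P)$. From \eqref{oneside}, \eqref{I3} and the Cauchy-Schwarz inequality,
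\[
RF-PF\le\sqrt{4D\,R\|a\|_2^2},\qquad PF-RF\le\sqrt{4D\,P\|a\|_2^2}.
\]
For $F=V$ this gives $RV\le2PV+4D$. For $F=G$ it then gives $|RG-PG|\le\sqrt{4D(4w+8D)}$.

Take for $R$ the law $P$ conditioned on an event of probability at least $e^{-t}$, so that $D\le t$. It follows that, outside an event of probability at most $3e^{-t}$,
\[
V(U)\le2w+4t,\qquad|G(U)-\bE Z|\le4\sqrt{wt}+6t .
\]
Applying \eqref{talind} conditionally on $U$ completes the proof. \qed

\subsection{Proof of Theorem \ref{memory}}

\textbf{Step 1: part (1).} Write $e_r=e_r(p)$. Apply Lemma \ref{decouple} to $\Lambda^{(r+k)}$ and the $q\le2^k$ cells of $\G_k^*$. Given $\T_k^*$, the variables $h_i^2$ are independent with mean $e_r$. Squaring \eqref{rec} and using \eqref{mto}, we obtain
\[
e_{r+k}\le8m^k\,\E h(\Pi_k)^2\,e_r+16\cdot8^k\,e_r^2 .
\]
Choose $k$ with $8m^k\E h(\Pi_k)^2\le\theta^k/2$. For $r<k$ we have $e_r\le2\,\PP(B_r\ne\emptyset)\le2pm^k$. Choose $p_*$ with $32\cdot8^kp_*m^k\le\theta^k/2$. For $p\le p_*$, induction gives $e_r\le2pm^k$ and $e_{r+k}\le\theta^ke_r$ for all $r$. This proves (1).

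\textbf{Step 2: part (2).} We use a second moment argument of Kesten-Stigum type, as in \cite{MP}. Put $a_j=m^j\E h(\Pi_j)^2$, where $\Pi_0$ is the identity.

Start the chain at the root from $x$ or $x'$ according to a uniform sign $\xi$, and define $f_v$ and $J_v$ by \eqref{fv}. By {\bf(H)}, \eqref{mto} and \eqref{sign}, the pair $(x,x')$ can be chosen so that
\[
J:=\E\sum_{v\in\G_r^*}J_v\ge\frac{c^2a_r}{2N}.
\]
Let $T=\sum_{v\in B_r}f_v(X_v)$. Then $\E[\xi T]=pJ$.

For distinct $v,v'\in\G_r^*$, let $u,u'$ be the two sisters from which they respectively descend. Condition on $(X_u,X_{u'})$, and use the Cauchy-Schwarz inequality and Lemma \ref{contract}:
\begin{align*}
\bE\big[f_v(X_v)f_{v'}(X_{v'})\big]&\le2h(K_{u,v})h(K_{u',v'})\sqrt{J_vJ_{v'}}\\
&\le J_v\,h(K_{u',v'})^2+J_{v'}\,h(K_{u,v})^2 .
\end{align*}
For given $v$ there is at most one cell $u'$ of each height $j<r$. Its subtree is independent of the fates of the ancestors of $v$, and these fates determine $J_v$. Summing over pairs and using \eqref{mto} gives
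\[
\E T^2\le pJ+2p^2J\sum_{j<r}a_j .
\]
The variable $T$ is a function of the tree, of $B_r$ and of the recorded traits. By \eqref{sign}, the conditional expectation of $\xi$ given these data has second moment at most $e_r$. Hence $(pJ)^2\le e_r\,\E T^2$, and so
\[
e_r\ge\frac{c^2}{2N}\cdot\frac{a_r}{p^{-1}+2\sum_{j<r}a_j}.
\]
Since $a_r^{1/r}\to m\bar\rho^2>1$, the partial sums of $(a_j)$ grow at the same exponential rate. Thus $\limsup_ra_r/\sum_{j<r}a_j\ge m\bar\rho^2-1$. We conclude that $\limsup_re_r\ge c^2(m\bar\rho^2-1)/(4N)$ for every $p>0$. \qed

\subsection{Proof of Proposition \ref{bar}}

Let $a_1,a_2,\dots$ now denote the slopes of $\mathsf K_1,\mathsf K_2,\dots$. They are independent, and equal to $\alpha_0,\alpha_1,\alpha_0',\alpha_1'$ with probabilities $p_{1,0}/m$, $p_{1,0}/m$, $p_0/m$, $p_1/m$.

Given the kernels, $\Pi_k(x)$ is the law of $a_1\cdots a_kx+\zeta+e$. Here $e$ is the last noise, with density $g$, and $\zeta$ is independent of $e$ with a law that does not depend on $x$. Conditioning on $\zeta$ gives
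\[
H\big(\Pi_k(x),\Pi_k(x')\big)\le\|(\sqrt g)'\|_2\,|a_1\cdots a_k|\,|x-x'| .
\]
Conversely, the means of two laws $P,P'$ on $[-R,R]$ differ by at most $2R\,H(P,P')$. Hence, for a constant $C$ and all $k\ge1$,
\[
|a_1\cdots a_k|\le H\big(\Pi_k(R),\Pi_k(-R)\big)\le h(\Pi_k)\le C|a_1\cdots a_k| .
\]
So {\bf(H)} holds with the single pair $(R,-R)$. Moreover $\log\rho=\E\log|a_1|$ and $\bar\rho^2=\E a_1^2$, which are the stated formulas. \qed

\end{document}
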